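\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{times}
\usepackage{xspace}
\usepackage{hyperref}
\usepackage[ruled]{algorithm2e}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\EE}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\I}[1]{\mathbb{I}\left[#1\right]}
\newcommand{\hell}{\hat{\ell}}
\newcommand{\hL}{\hat{L}}
\newcommand{\hD}{\hat{\Delta}}
\newcommand{\Ls}{L^\star}
\newcommand{\ExpThree}{\texttt{Exp3}\xspace}
\newcommand{\adaexp}{\texttt{DAda-Exp3}\xspace}
\newcommand{\dedaexp}{\texttt{DeDa-Exp3}\xspace}
\newcommand{\locl}{\texttt{LoCl-FTRL}\xspace}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Measuring Time and Delays by Losses\\ in Adversarial Multi-Armed Bandits}
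\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Regret bounds for adversarial bandits with delayed feedback usually count the horizon and the delays in time steps. We ask whether both can be counted in loss instead: the horizon $T$ by the loss $\Ls$ of the best arm, and each delay by the loss the learner suffers while waiting. First, we show that this requires no change to \ExpThree or to its importance-weighted estimates. With $K$ arms and a step size computed from the observed feedback, its regret is of order $\sqrt{(K\Ls+W)\log K}+K\log K+K\log^*T$, where $W$ is the expected cumulative delay measured in loss. The iterated logarithm cannot be removed by any step sizes in $(0,1]$. Second, we give an algorithm that skips feedback according to the loss observed while it is missing. Its regret is of order $\sqrt{K\Ls}+K+\min_S(|S|+\sqrt{W_{\bar S}\log K})$, where $S$ is any set of time steps and $W_{\bar S}$ is the cumulative delay of the other steps, measured in loss. The bound has no dependence on $T$, needs no knowledge of the losses or the delays, and holds with probability $1-\delta$ if $K$ is replaced by $K\log(5/\delta)$ in the first two terms. As a consequence, the minimax regret for delay $d$ and $\Ls\le L$ is, up to universal constants, $\min\{T,N+\sqrt{NL}\}$ with $N=K+d\log K$.
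\end{abstract}

\section{Introduction}

In the multi-armed bandit problem a learner repeatedly picks one of $K$ actions and sees only the loss of the action it picked. In many applications this loss is reported late, and further decisions have to be made in the meantime. Guarantees for this setting are usually expressed through two counts of time steps, the horizon $T$ and the cumulative delay $D$. Both keep growing during periods in which the learner loses nothing.

We study the problem against an oblivious adversary. Without delays the minimax regret is of order $\sqrt{KT}$ \citep{ACFS02,AB09}. For a constant delay $d$, \citet{CGM19} proved a lower bound of order $\sqrt{KT}+\sqrt{dT\log K}$. For arbitrary delays, \citet{TCS19} proposed to skip feedback that is very late, and \citet{ZS20} obtained, without prior knowledge of the delays, a regret of order
\begin{equation}\label{eq:zs}
\sqrt{KT}+\min_{S\subset[T]}\Big(|S|+\sqrt{D_{\bar S}\log K}\Big),
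\end{equation}
where $D_{\bar S}$ is the cumulative delay of the steps outside $S$. \citet{GJ20} showed that \ExpThree, applied to whatever feedback has arrived, achieves $O(\sqrt{(KT+D)\log K})$. They call this algorithm \adaexp. They also introduced a data-adaptive variant, \dedaexp, which needs advance information on the maximum delay $d^\star$ and has regret of order
\begin{equation}\label{eq:deda}
(d^\star)^2+d^\star\log K+\sqrt{\Big(d^\star \Ls+\textstyle\sum_{i=1}^K L_{T,i}\Big)\log K}\,.
\end{equation}
Here $L_{T,i}$ is the cumulative loss of arm $i$ and $\Ls=\min_iL_{T,i}$. In \eqref{eq:deda} the delay multiplies only the loss of the best arm, but a single useless arm brings back $\sqrt T$ through the sum. \citet{GJ20} remark that they know of no bound for \ExpThree in terms of $\Ls$ alone, even without delays, and that such bounds call for other techniques. They also leave open how to combine data adaptivity with skipping and with high-probability guarantees.

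Bounds in terms of $\Ls$ are called first-order bounds. Without delays, one is in fact known for a tuning of \ExpThree called \texttt{Exp3Light} \citep{CMS05,Sto05}, but it scales as $K\sqrt{\Ls}$ times logarithmic factors, against a lower bound of order $\sqrt{K\Ls}$ \citep{GL16}. The right dependence on $K$ was obtained by changing the algorithm: by discarding arms of small probability \citep{AAGO06,LST18}, by combining truncated perturbations with biased estimates \citep{Neu15a}, or by using the log-barrier \citep{FLLST16,PL19}. Recently, \citet{Zha26} removed the logarithmic factor from the leading term in the non-delayed problem, and \citet{ZZLM26} proved near-optimal first-order bounds for feedback graphs.

With delays, the closest result is that of \citet{HC22}, who combine the entropy and the log-barrier with correction terms and a grid of step sizes. They allow arm-dependent delays, and their delay term is weighted by the losses of the comparator. Their bound holds in expectation, contains logarithmic factors in $T$, and requires an a priori bound on the number of missing observations.

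\subsection{Contributions}

We ask whether time can be replaced by loss throughout these guarantees, and whether \ExpThree has to be changed for this. The horizon is to be replaced by $\Ls$. The delay $d_s$ of step $s$ is to be replaced by the loss $w_s\le d_s$ that the learner suffers while the feedback of step $s$ is missing. Write $W=\sum_sw_s$ and $W_{\bar S}=\sum_{s\notin S}w_s$.

\begin{itemize}
\item We show that \adaexp, with its unbiased estimates, already has regret of order
\[
\sqrt{(K\Ls+\EE{W})\log K}+K\log K+K\log^*T
\]
for a step size computed from the observed feedback (Section~\ref{sec:exp3}). Thus the sum in \eqref{eq:deda} can be replaced by $K\Ls$, and neither the term $(d^\star)^2$ nor any knowledge of $d^\star$ is needed. With no delays and a fixed step size, the leading term is $\sqrt{2K\Ls\log K}$, the textbook bound with $\Ls$ in place of $T$. For \ExpThree the term $K\log^*T$ is unavoidable (Section~\ref{sec:lower}).

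\item We introduce Loss-Clock Follow-the-Regularized-Leader (\locl), whose regret is of order
\[
\sqrt{K\Ls}+K+\min_{S\subset[T]}\Big(|S|+\sqrt{W_{\bar S}\log K}\Big)
\]
in expectation, with a corresponding high-probability bound (Section~\ref{sec:locl}). This is \eqref{eq:zs} with time replaced by loss, and it is never worse than \eqref{eq:zs} by more than a constant factor for $T\ge K$. It provides the two guarantees left open by \citet{GJ20}, although for a different algorithm than \dedaexp.

\item We determine the minimax regret for constant delay $d$ and $\Ls\le L$, up to universal constants, for all $K$, $d$, $L$ and $T$ (Section~\ref{sec:lower}). \locl attains it without knowing $d$, $L$ or $T$. To our knowledge, no earlier first-order bound for delayed bandits is independent of the horizon.
\end{itemize}

Our proofs start from the comparison with a look-ahead learner used by \citet{GJ20}, and add two ingredients.
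\begin{itemize}
\item \citet{AAGO06} and \citet{Neu15a} obtain first-order bounds by forcing all cumulative loss estimates to stay close to the smallest one. (\citet{Neu15a} notes that his truncation can be dropped at an additive cost logarithmic in $T$; his estimates remain biased.) Unbiased estimates cannot stay close in this way. We show that they do not need to: once the estimate of an arm is far above the smallest one, a constant amount of further loss on that arm increases the gap exponentially.
\item A skipping rule that reads the losses depends on past actions. Ours is designed so that, when the actions are revealed in the order in which their feedback arrives, every skipping decision is predictable and every loss estimate enters the drift with a bounded coefficient. Products of loss estimates can then be controlled by first-order martingale inequalities.
\end{itemize}

\subsection{Notation}
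We write $[n]=\{1,\dots,n\}$, $y_{1:t}=\sum_{s=1}^ty_s$, and $\I{\cdot}$ for indicators. Throughout, $K\ge2$,
\[
\Lambda=\log(eK),\qquad \kappa=K/\Lambda\in[1,K].
\]
Let $h_{-1}=0$ and $h_n=\exp(h_{n-1})$. The iterated logarithm is $\log^*y=\min\{n\ge0:h_n\ge y\}$. The symbols $O$, $\Omega$ and $\Theta$ hide only universal constants.

We use two elementary facts. If $\gamma_1\ge\dots\ge\gamma_T>0$, $B_0=0$, and $y_{1:t}\le B_t$ for all $t$, then summation by parts gives
\begin{equation}\label{eq:abel}
\sum_{t=1}^T\gamma_ty_t\le\sum_{t=1}^T\gamma_t(B_t-B_{t-1}).
\end{equation}
Also, since $\sqrt{Nr}\le(N+r)/2$ for $r\ge0$, for all $A,N,L\ge0$ and $r\ge-L$ we have
\begin{equation}\label{eq:self}
r\le A+\sqrt{N(L+r)}\quad\Longrightarrow\quad r\le2A+N+2\sqrt{NL}.
\end{equation}

\section{Problem formulation}\label{sec:problem}

Loss vectors $\ell_1,\dots,\ell_T\in[0,1]^K$ and integer delays $d_1,\dots,d_T\ge0$ are fixed in advance and are unknown to the learner. In step $t$ the learner chooses a distribution $p_t$ on $[K]$, draws $A_t$ from it, and suffers the loss $x_t=\ell_{t,A_t}$. The pair $(t,x_t)$ is revealed at the end of step $t+d_t$. Truncating $d_t$ to $T-t$ changes no decision, so we assume $t+d_t\le T$. Let $A^\star$ be an arm with the smallest cumulative loss $\Ls$, and let $X=x_{1:T}$. The regret is $X-\Ls$, and the expected regret is $R_T=\EE{X}-\Ls$.

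\paragraph{Definitions.}
Let $O_t=\{s<t:s+d_s\ge t\}$ be the set of steps whose feedback is missing in step $t$. Put $\tau_t=|O_t|$ and $\tau^\star=\max_t\tau_t\le\max_td_t$, and let $D_s=\{t:s\in O_t\}$. The delay of step $s$ \emph{measured in loss} is $w_s=\sum_{t\in D_s}x_t\le d_s$. For $S\subset[T]$,
\begin{equation}\label{eq:W}
W_{\bar S}=\sum_{s\notin S}w_s=\sum_{t=1}^Tx_t\,|O_t\setminus S|,\qquad W=\sum_{t=1}^Tx_t\tau_t\le\min\{D,\tau^\star X\}.
\end{equation}
We say that $s$ is \emph{pending at} $u$ if $s\le u\le s+d_s$. For any $S$, $u$ and $\mu>0$,
\begin{equation}\label{eq:overlap}
\big|\{s\notin S: s\text{ is pending at }u,\ |O_s\setminus S|<\mu\}\big|\le\mu+1,
\end{equation}
because if $s$ is the largest element of this set, then all the others belong to $O_s\setminus S$.

We generate $A_t$ from $p_t$ and a uniform random variable $U_t$, where $U_1,\dots,U_T$ are independent, and put $\cH_t=\sigma(U_s:s+d_s<t)$. Our algorithms use $A_s$ only after its feedback has arrived. By induction, everything they compute in step $t$ before drawing $A_t$ is $\cH_t$-measurable.

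\paragraph{Loss estimates.}
Let $I_{t,i}=\I{A_t=i}$. Each algorithm forms a non-negative estimate $\hell_s$ of $\ell_s$, supported on $A_s$, when the feedback of step $s$ arrives. We write
\[
\hL_t=\sum_{s<t}\hell_s,\qquad z_t=\sum_{s:s+d_s<t}\hell_s,\qquad \hD_t=\hL_t-z_t=\sum_{s\in O_t}\hell_s .
\]
Finally, let $z_t^\star=\min_iz_{t,i}$ and $\hL^\star=\hL_{T+1,A^\star}$. The sequence $z_t^\star$ is non-decreasing and bounded by $\hL^\star$.

\section{First-order bounds for the Delay-Adaptive \ExpThree algorithm}\label{sec:exp3}

\adaexp uses the importance-weighted estimates and the distributions
\[
\hell_{t,i}=\frac{\ell_{t,i}I_{t,i}}{p_{t,i}},\qquad p_{t,i}=\frac{\exp(-\eta_tz_{t,i})}{\sum_j\exp(-\eta_tz_{t,j})},
\]
where $\eta_t>0$ is $\cH_t$-measurable. Without delays this is the usual \ExpThree algorithm for losses. The estimates are unbiased, so $\mathbb{E}[\hL^\star]=\Ls$. We begin with a fixed step size.

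\begin{theorem}\label{thm:fixed}
With $\eta_t=\eta\in(0,1]$ for all $t$, \adaexp satisfies
\[
R_T\le\frac{\log K}{\eta}+\eta\left(\frac{K\Ls}{2}+\EE{W}\right)+K\left(\frac12\log\frac1\eta+2\log^*T+3\right).
\]
\end{theorem}

Without delays, $\eta=\min\{1,\sqrt{2\log(K)/(K\Ls)}\}$ gives $R_T\le\sqrt{2K\Ls\log K}+O(K\log(K+\Ls)+K\log^*T)$.

The proof rests on two lemmas. The first is the usual analysis of exponential weights, with the cost of each step capped by the loss of that step. (A saturating second-order term is also used by \citet{ZZLM26}.) Call step $t$ \emph{fresh} if $\eta_t\hD_{t,A_t}\le1$, and let $F_i$ be the set of fresh steps with $A_t=i$. For $t\in F_i$,
\begin{equation}\label{eq:fresh}
p_{t,i}\le\exp\big(-\eta_t(z_{t,i}-z_t^\star)\big)\le\exp\big(1-\eta_t(\hL_{t,i}-z_t^\star)\big).
\end{equation}

\begin{lemma}\label{lem:basic}
Let $Q_i=\sum_{t\in F_i}x_t\min\{1,\eta_t\hell_{t,i}/2\}$. If the step sizes are non-increasing, then
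\[
R_T\le\EE{\frac{\log K}{\eta_T}+\sum_{t=1}^Tx_t\min\{1,\eta_t\tau_t\}+\sum_{i=1}^KQ_i}.
\]
\end{lemma}

\begin{proof}
Let $M_\eta(y)=-\eta^{-1}\log(K^{-1}\sum_je^{-\eta y_j})$ and $m_t=M_{\eta_t}(\hL_{t+1})-M_{\eta_t}(\hL_t)$. By the power mean inequality $M_\eta(y)$ is non-increasing in $\eta$. Hence
\begin{equation}\label{eq:mix}
m_{1:T}\le M_{\eta_T}(\hL_{T+1})\le\hL^\star+\eta_T^{-1}\log K .
\end{equation}
Fix $t$ and let $i=A_t$. Since $\hL_t\ge z_t$ coordinatewise, $q=e^{-\eta_t\hL_{t,i}}/\sum_je^{-\eta_t\hL_{t,j}}$ satisfies $q\ge p_{t,i}e^{-\eta_t\hD_{t,i}}$. Using $-\log(1-y)\ge y$ and then $1-e^{-y}\ge ye^{-y/2}$, we get
\[
m_t=-\frac1{\eta_t}\log\Big(1-q\big(1-e^{-\eta_t\hell_{t,i}}\big)\Big)\ge q\,\hell_{t,i}\,e^{-\eta_t\hell_{t,i}/2}\ge x_t\,e^{-\eta_t\hD_{t,i}-\eta_t\hell_{t,i}/2}.
\]
Therefore
\begin{align*}
x_t-m_t&\le x_t\min\{1,\eta_t\hD_{t,i}+\eta_t\hell_{t,i}/2\}\\
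&\le x_t\min\{1,\eta_t\hD_{t,i}\}+\I{t\text{ is fresh}}\,x_t\min\{1,\eta_t\hell_{t,i}/2\}.
\end{align*}
Condition on $\cH_t$ and $U_t$. This fixes $A_t$, $x_t$, $\eta_t$ and all $p_s$ with $s\le t$, while $U_s$ remains uniform for $s\in O_t$. So the conditional mean of $\hD_{t,A_t}$ is $\sum_{s\in O_t}\ell_{s,A_t}\le\tau_t$. By Jensen's inequality, the first term on the right has expectation at most $\EE{x_t\min\{1,\eta_t\tau_t\}}$. Summing over $t$ and using \eqref{eq:mix} finishes the proof.
\end{proof}

The second lemma bounds the loss suffered on an arm that has fallen far behind. It holds for every realization, so its parameters may be chosen in hindsight. Let $N_i$ be the number of steps with $A_t=i$ and $p_{t,i}\le1/T$, and note that $\EE{N_i}\le1$.

\begin{lemma}\label{lem:tower}
Let $J\subset\{t:A_t=i\}$, $u\ge0$ and $\lambda\ge1$. Suppose that every $t\in J$ satisfies
\[
v_t:=(\hL_{t,i}-u)/\lambda\ge0\qquad\text{and}\qquad p_{t,i}\le\lambda^{-1}e^{-2\sqrt{v_t}}.
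\]
Then $\sum_{t\in J}x_t\le2\log^*T+N_i$.
\end{lemma}

\begin{proof}
Partition $J$ into the sets $J_n=\{t\in J:h_{n-1}\le\sqrt{v_t}<h_n\}$, $n\ge0$. On $J_n$ we have $p_{t,i}\le1/(\lambda h_n^2)$ and $u\le\hL_{t,i}<u+\lambda h_n^2$. By the latter, the estimates $\hell_{t,i}$ of all steps of $J_n$ except the last one sum to at most $\lambda h_n^2$. As $x_t=p_{t,i}\hell_{t,i}$, the losses of these steps sum to at most $1$, and so $\sum_{t\in J_n}x_t\le2$. We use this for $n<\log^*T$. For $n\ge\log^*T$, every step of $J_n$ has $p_{t,i}\le1/T$ and is counted in $N_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Fix $i$, and let $\lambda=1/\eta$ and $u=\hL^\star+\lambda(2+\log\lambda)$. Consider first the steps $t\in F_i$ with $\hL_{t,i}<u$. The estimates of all but the last of them sum to at most $u$. So these steps contribute at most
\[
\eta u/2+1=\eta\hL^\star/2+\tfrac12\log\lambda+2
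\]
to $Q_i$. For the other steps of $F_i$ we have $v_t=(\hL_{t,i}-u)/\lambda\ge0$, and \eqref{eq:fresh} with $z_t^\star\le\hL^\star$ gives $p_{t,i}\le\lambda^{-1}e^{-1-v_t}\le\lambda^{-1}e^{-2\sqrt{v_t}}$. By Lemma~\ref{lem:tower} they contribute at most $2\log^*T+N_i$. Thus
\[
\EE{Q_i}\le\eta\Ls/2+\tfrac12\log\lambda+2\log^*T+3,
\]
and the theorem follows from Lemma~\ref{lem:basic} and \eqref{eq:W}.
\end{proof}

Next we tune the step size online. One part of the tuning follows the smallest estimate, as in \texttt{Exp3Light}. The other accumulates the observed cost of the delays, in the manner of AdaHedge \citep{REGK14}:
\begin{equation}\label{eq:tuning}
\frac1{\eta_t}=K+\sqrt{\kappa z_t^\star}+\frac{C_t}{\Lambda},\qquad C_t=\sum_{s:s+d_s<t}c_s,\qquad c_s=x_s\min\{1,\eta_s\tau_s\}.
\end{equation}

\begin{theorem}\label{thm:adaptive}
With the step sizes \eqref{eq:tuning}, \adaexp satisfies
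\[
R_T\le12\sqrt{\Lambda K\Ls}+39\sqrt{\Lambda\EE{W}}+K\big(12\Lambda+2\log^*T+8\big).
\]
\end{theorem}

\begin{proof}
The sequence $\lambda_t=1/\eta_t$ is non-decreasing, $\lambda_t\ge K\ge\kappa$, and $z_t^\star\le\lambda_t^2/\kappa$. Fix $i$. Call $t\in F_i$ \emph{near} if $\hL_{t,i}<9\lambda_t^2/\kappa$, and \emph{far} otherwise.

Let $y_t=\min\{\hell_{t,i},2\lambda_t\}$ for near steps and $y_t=0$ for all other steps. At a near step, $y_{1:t}\le\hL_{t,i}+2\lambda_t\le11\lambda_t^2/\kappa$. By monotonicity, $y_{1:t}\le 11\lambda_t^2/\kappa$ for all $t$. By \eqref{eq:abel}, with $\lambda_0=0$, the near steps contribute to $Q_i$ at most
\[
\sum_{t=1}^T\frac{y_t}{2\lambda_t}\le\frac{11}{2\kappa}\sum_{t=1}^T\frac{\lambda_t^2-\lambda_{t-1}^2}{\lambda_t}\le\frac{11\lambda_T}{\kappa}.
\]
For a far step put $v_t=\hL_{t,i}/\kappa$. Then $z_t^\star\le\hL_{t,i}/9$ and $\sqrt{v_t}\ge3\lambda_t/\kappa\ge3\Lambda$. Hence
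\[
\eta_t(\hL_{t,i}-z_t^\star)\ge\frac{8\kappa v_t}{9\lambda_t}\ge\frac83\sqrt{v_t}\ge2\sqrt{v_t}+2\Lambda,
\]
and \eqref{eq:fresh} gives $p_{t,i}\le\kappa^{-1}e^{-2\sqrt{v_t}}$. By Lemma~\ref{lem:tower} with $u=0$ and $\lambda=\kappa$, the far steps contribute at most $2\log^*T+N_i$. With $C=c_{1:T}$, Lemma~\ref{lem:basic} now yields
\begin{equation}\label{eq:ada-mid}
R_T\le\EE{12\Lambda\lambda_T+C}+K(2\log^*T+1).
\end{equation}

It remains to bound $C$. Fix a realization and $\mu>0$, and let $t_0$ be the last step with $C_{t_0}\le\Lambda\mu$. The steps with $s+d_s<t_0$ contribute at most $\Lambda\mu$ to $C$. If $s>t_0$, then $\eta_s<1/\mu$, so $c_s\le x_s\tau_s/\mu$. The same inequality holds if $\tau_s\ge\mu$. Every remaining step is pending at $t_0$ and has $\tau_s<\mu$, so by \eqref{eq:overlap} there are at most $\mu+1$ of them. Thus $C\le1+(\Lambda+1)\mu+W/\mu$, and optimizing over $\mu$ gives $C\le1+3\sqrt{\Lambda W}$.

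Finally, $\Lambda\lambda_T\le\Lambda K+\sqrt{\Lambda K\hL^\star}+C$. Substitute these bounds into \eqref{eq:ada-mid}, and use Jensen's inequality and $K\ge2$.
\end{proof}

Combining the theorem with \eqref{eq:W} and \eqref{eq:self} gives bounds that do not refer to the learner's own losses.

\begin{corollary}\label{cor:exp3}
With the step sizes \eqref{eq:tuning}, \adaexp satisfies both
\begin{align*}
R_T&=O\Big(\sqrt{(K\Ls+D)\log K}+K\log K+K\log^*T\Big),\\
R_T&=O\Big(\sqrt{(K+\tau^\star)\Ls\log K}+(K+\tau^\star)\log K+K\log^*T\Big).
\end{align*}
\end{corollary}

\section{Skipping time steps on the loss clock}\label{sec:locl}

We now remove the logarithms that multiply $K$, allow skipping, and obtain high-probability guarantees. The method is given in Algorithm~\ref{alg:locl}. In this section $\hell_s$, $c_s$ and $C_t$ are the quantities defined there, and again $C=c_{1:T}$.

\paragraph{The regularizer.}
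Given parameters $\gamma_t$ and $b_t$, let $\Psi_t(p)=\sum_i\psi_t(p_i)$, where $\psi_t:[0,1]\to[0,\infty)$ is defined by
\begin{equation}\label{eq:psi}
\psi_t(1/K)=\psi_t'(1/K)=0,\qquad\psi_t''(v)=\frac1{v+\gamma_t}\left(b_t+\frac1{\gamma_t+\kappa v/b_t}\right).
\end{equation}
As in \citet{ZS20}, an entropic term, here of weight $b_t$, handles the delays, and a second term handles the bandit feedback. Our second term behaves like the entropy for small probabilities and like the log-barrier for large ones. The shift by $\gamma_t$ matches the implicit exploration \citep{Neu15b} in the estimates. It also makes $\psi_t'(0)$ finite, so arms that are far behind get probability zero, as in \citet{AAGO06}.

\paragraph{The skipping rule.}
The \emph{age} of step $s$ in step $t\ge s$ is the observed loss of the later steps,
\[
a_{s,t}=\sum_{j>s:\ j+d_j<t}x_j .
\]
The algorithm stops waiting for step $s$ when its age exceeds $b_s$ or when the parameter $b_t$ changes. It also waits for at most $b_t$ steps at a time. A limit of this kind appears as a resource constraint in \citet{RAR25}; here it serves to bound martingale increments. The loss of a skipped step is not used in the estimates, but it still enters the ages and the tuning.

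\begin{algorithm}[t]
\KwIn{Number of actions $K$, confidence parameter $\rho\ge1$.}
\For{$t=1,2,\dots$}{
$z_t\gets\sum_{s:s+d_s<t}\hell_s$ and $C_t\gets\sum_{s:s+d_s<t}c_s$.\;
$g_t\gets\sqrt{K^2+Kz_t^\star/\rho}$ and $\gamma_t\gets1/g_t$.\;
$b_t\gets$ the smallest number in $\{1,2,4,\dots\}$ that is at least $(K+C_t)/\Lambda$.\;
$V_t\gets\{s\in O_t: s\text{ is admitted},\ b_s=b_t,\ a_{s,t}\le b_s\}$ and $n_t\gets|V_t|$.\;
Step $t$ is \emph{admitted} if $n_t<b_t$.\;
Play $A_t$ drawn from $p_t=\argmin_p\{p^\top z_t+\Psi_t(p)\}$, where $p$ ranges over the simplex.\;
\For{$s:s+d_s=t$}{
Step $s$ is \emph{overdue} if $a_{s,t}>b_s$.\;
Step $s$ is \emph{used} if it is admitted, it is not overdue, and $b_s=b_t$.\;
$\hell_{s,i}\gets\I{s\text{ is used}}\,x_sI_{s,i}/(p_{s,i}+\gamma_s)$ for all $i\in[K]$.\;
$c_s\gets x_s$ if $s$ is overdue, and $c_s\gets x_s\min\{1,(\kappa+n_s)/b_s\}$ otherwise.\;
}
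}
\caption{Loss-Clock Follow-the-Regularized-Leader (\locl).}
\label{alg:locl}
\end{algorithm}

\begin{theorem}\label{thm:locl}
Let $\Gamma=\min_{S\subset[T]}\big(|S|+\sqrt{\Lambda W_{\bar S}}\big)$.

(i) Bound in expectation: With $\rho=1$, \locl satisfies
\[
R_T=O\Big(\sqrt{K\Ls}+K+\EE{\Gamma}\Big).
\]

(ii) High-probability bound: Let $\delta\in(0,1)$ and $\rho=\log(5/\delta)$. With probability at least $1-\delta$,
\[
X-\Ls\le O\Big(\sqrt{\rho K\Ls}+\rho K+\Gamma\Big).
\]
\end{theorem}

The set $S$ in $\Gamma$ may depend on the realized losses. By \eqref{eq:W}, $W_{\bar S}$ is at most $D_{\bar S}$ and at most $X\max_t|O_t\setminus S|$. Together with \eqref{eq:self} this gives the following deterministic bounds.

\begin{corollary}\label{cor:locl}
Fix $S\subset[T]$ and let $N=\rho K+\Lambda\max_t|O_t\setminus S|$. The regret of \locl is at most
\[
O\Big(|S|+\min\Big\{N+\sqrt{N\Ls},\ \ \rho K+\sqrt{\rho K\Ls}+\sqrt{D_{\bar S}\log K}\Big\}\Big)
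\]
in expectation if $\rho=1$, and with probability at least $1-\delta$ if $\rho=\log(5/\delta)$.
\end{corollary}

\subsection{Analysis}

The sequences $g_t$ and $b_t$ are non-decreasing, $g_1=K$, $b_t\ge\kappa$, and $\Lambda b_T\le2(K+C)$. The age $a_{s,t}$ is non-decreasing in $t$. Let $V_t^+=V_t\cup\{t\}$ if $t$ is admitted, and $V_t^+=V_t$ otherwise. We will use three properties.
\begin{itemize}
\item[(P1)] $|V_t^+|\le b_t$. Indeed, if $s$ is the largest element of $V_t^+$, then all the others belong to $V_s$, and $n_s\le b_s-1=b_t-1$ because $s$ is admitted.
\item[(P2)] If $s$ is used, then $s\in V_t^+$ and $b_t=b_s$ whenever $s$ is pending at $t$. In particular, $O_t$ contains at most $n_t$ used steps.
\item[(P3)] We always have $\kappa x_t/b_t\le c_t\le x_t$. If $t$ is admitted, then $x_tn_t/b_t\le c_t$. If $t$ is overdue or not admitted, then $c_t=x_t$.
\end{itemize}

The first lemma bounds the learner's loss on every realization. The interaction between steps that are pending together is collected in
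\[
Y=\sum_{t\text{ used}}x_t\min\{1,\hD_{t,A_t}/b_t\}.
\]

\begin{lemma}\label{lem:path}
$X\le\hL^\star+35\rho g_T+23C+Y$.
\end{lemma}

\begin{proof}
\emph{The look-ahead learner.} Let $\tilde p_{t+1}$ minimize $p^\top\hL_{t+1}+\Psi_t(p)$ over the simplex, and let $\Phi_t$ be the minimum. Put $\Psi_0=0$ and $\Phi_0=0$. By \eqref{eq:psi}, $\psi_t''$ is non-decreasing in $t$, and therefore so is $\psi_t$. Hence $\Phi_t\ge\hell_t^\top\tilde p_{t+1}+\Phi_{t-1}$, and
\begin{equation}\label{eq:btl}
\sum_{t=1}^T\hell_t^\top\tilde p_{t+1}\le\Phi_T\le\hL^\star+\psi_T(1)+(K-1)\psi_T(0)\le\hL^\star+2\Lambda b_T+g_T .
\end{equation}
The last step uses
\[
\psi_T(1)\le\int_{1/K}^1\Big(\frac{b_T}{v}+\frac{b_T}{\kappa v^2}\Big)dv\le b_T\log K+\Lambda b_T,\qquad
\psi_T(0)=\int_0^{1/K}v\psi_T''(v)\,dv\le\frac{b_T+g_T}{K}.
\]
It remains to bound the sum of the drifts $x_t-\hell_t^\top\tilde p_{t+1}$.

\emph{Steps that are not used.} Here the drift is $x_t$, which equals $c_t$ if $t$ is overdue or not admitted. Otherwise $b_{t+d_t}>b_t$, and $t\in V_u^+$ for the last step $u$ with $b_u=b_t$. By (P1) there are at most $b$ such steps for each power of two $b<b_T$, so there are at most $b_T$ in total.

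\emph{Used steps.} Let $t$ be used, $i=A_t$, $p=p_t$ and $q=\tilde p_{t+1}$. Since $p_i>0$, the optimality of $p$ gives
\begin{equation}\label{eq:kkt}
z_{t,i}+\psi_t'(p_i)\le z_{t,j}+\psi_t'(p_j)\qquad\text{for all }j.
\end{equation}
Suppose $q_i<p_i$, and choose $j$ with $q_j>p_j$. The right side of \eqref{eq:kkt} is at most $\hL_{t+1,j}+\psi_t'(q_j)$. As $q_j>0$, the optimality of $q$ bounds this by $\hL_{t+1,i}+\psi_t'(q_i)$. Thus $\psi_t'(p_i)-\psi_t'(q_i)\le\hD_{t,i}+\hell_{t,i}$. Since $\psi_t''$ is a decreasing function,
\[
(p_i-q_i)\,\psi_t''(p_i)\le\hD_{t,i}+\hell_{t,i}.
\]
This inequality is trivial if $q_i\ge p_i$. Using $x_t=(p_i+\gamma_t)\hell_{t,i}$ and \eqref{eq:psi}, we obtain
\begin{align}
x_t-q_i\hell_{t,i}
&\le\gamma_t\hell_{t,i}+\frac{x_t(\hD_{t,i}+\hell_{t,i})}{(p_i+\gamma_t)\psi_t''(p_i)}
\le\gamma_t\hell_{t,i}+\frac{x_t\hD_{t,i}}{b_t}+x_t\hell_{t,i}\Big(\gamma_t+\frac{\kappa p_i}{b_t}\Big)\nonumber\\
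&\le2\gamma_t\hell_{t,i}+c_t+\frac{x_t\hD_{t,i}}{b_t},\label{eq:drift}
\end{align}
where the last step uses $x_t\le1$, $p_i\hell_{t,i}\le1$ and (P3). Now let $F_i$ be the set of used steps with $A_t=i$ and $\hD_{t,i}\le b_t$. We apply \eqref{eq:drift} on these sets. For every other used step we bound the drift by $x_t$, which is then its term in $Y$. Altogether,
\begin{equation}\label{eq:driftsum}
\sum_{t=1}^T\big(x_t-\hell_t^\top\tilde p_{t+1}\big)\le C+b_T+Y+2\sum_{i=1}^K\sum_{t\in F_i}\gamma_t\hell_{t,i}.
\end{equation}

\emph{The estimates of one arm.} We integrate the first term of $\psi_t''$ exactly and split the integral of the second at $1/K$. This gives
\[
\psi_t'(1)-\psi_t'(0)\le b_t\log(1+g_t)+\frac{g_t^2}{K}+\Lambda b_t\le\frac{g_t^2}{K}+b_t\Big(2\Lambda+\log\frac{g_t}{K}\Big).
\]
By \eqref{eq:kkt}, this bounds $z_{t,i}-z_t^\star$ for $t\in F_i$. For such $t$ we also have $z_t^\star\le\rho g_t^2/K$, $\hD_{t,i}\le b_t$ and $\hell_{t,i}\le g_t\le g_t^2/K$. Hence
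\[
\hL_{t+1,i}\le B_t:=\frac{3\rho g_t^2}{K}+b_T\Big(3\Lambda+\log\frac{g_t}{K}\Big)\qquad\text{for }t\in F_i.
\]
As $B_t$ is non-negative and non-decreasing, \eqref{eq:abel} applies to $y_t=\I{t\in F_i}\hell_{t,i}$. With $g_0=0$,
\[
\sum_{t\in F_i}\gamma_t\hell_{t,i}\le\frac{3\rho}{K}\sum_{t=1}^T\frac{g_t^2-g_{t-1}^2}{g_t}+\frac{3\Lambda b_T}{K}+b_T\sum_{t=2}^T\frac1{g_t}\log\frac{g_t}{g_{t-1}}\le\frac{6\rho g_T+4\Lambda b_T}{K},
\]
because the last sum is at most $\int_K^\infty v^{-2}dv=1/K$. Combining this with \eqref{eq:btl} and \eqref{eq:driftsum} gives
\[
X\le\hL^\star+13\rho g_T+11\Lambda b_T+C+Y.
\]
The lemma follows from $\Lambda b_T\le2(K+C)$ and $K\le\rho g_T$.
\end{proof}

The next lemma, proved in Appendix~\ref{app:cost}, shows that the tuning competes with every skipped set. It also holds on every realization.

\begin{lemma}[Cost control]\label{lem:cost}
$C\le3K+4\sqrt{KX}+5\Gamma$.
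\end{lemma}

The last lemma contains all the probabilistic arguments.

\begin{lemma}\label{lem:conc}
We have $\mathbb{E}[\hL^\star]\le\Ls$ and $\EE{Y}\le2\EE{C}$. Moreover, let $\bar g=2K+\sqrt{K\Ls/\rho}$. With probability at least $1-5e^{-\rho}$,
\[
g_T\le\bar g,\qquad\hL^\star\le\Ls+\rho\bar g,\qquad Y\le5C+5\rho\bar g .
\]
\end{lemma}

\begin{proof}
\emph{The filtration.} Write $j\prec s$ if $(j+d_j,j)$ precedes $(s+d_s,s)$ lexicographically, and let $\cG_s=\sigma(U_j:j\prec s)$. These $\sigma$-fields form a filtration in the order $\prec$, the variable $U_s$ is independent of $\cG_s$, and $\cH_{s+d_s}\subset\cG_s$. So the following are $\cG_s$-measurable: the event that $s$ is used; the quantities $p_t,g_t,b_t,n_t,V_t^+$ for $t\le s+d_s$; and $A_j,\hell_j$ for $j\prec s$. In particular $\mathbb{E}[\hell_s\mid\cG_s]\le\ell_s$, which proves $\mathbb{E}[\hL^\star]\le\Ls$.

\emph{Two standard inequalities.} Let $Z=\sum_s\xi_s$, where $\xi_s\in[0,1]$ is determined by $\cG_s$ and $U_s$. Put $\bar\xi_s=\EE{\xi_s\mid\cG_s}$ and $\bar Z=\sum_s\bar\xi_s$. By convexity, $\EE{e^{\xi_s}\mid\cG_s}\le e^{2\bar\xi_s}$ and $\EE{e^{-\xi_s}\mid\cG_s}\le e^{-\bar\xi_s/2}$. By Markov's inequality for the resulting supermartingales, each of
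\begin{equation}\label{eq:chernoff}
Z\le2\bar Z+\rho,\qquad\bar Z\le2Z+2\rho
\end{equation}
fails with probability at most $e^{-\rho}$.

Next let $\theta_s\in[0,1]^K$ be $\cG_s$-measurable. Except with probability $e^{-\rho}$,
\begin{equation}\label{eq:ix}
\sum_{s:g_s\le\bar g}\theta_s^\top(\hell_s-\ell_s)\le\rho\bar g .
\end{equation}
This is the argument of \citet[Lemma~1]{Neu15b}, which we repeat for our filtration. Let $\alpha_i=\I{g_s\le\bar g}\theta_{s,i}/\bar g\le\gamma_s$. For $i=A_s$,
\[
\alpha^\top\hell_s\le\frac{\alpha_i\ell_{s,i}}{p_{s,i}+\alpha_i\ell_{s,i}}\le\log\Big(1+\frac{\alpha_i\ell_{s,i}}{p_{s,i}}\Big).
\]
Hence $\mathbb{E}[\exp(\alpha^\top\hell_s)\mid\cG_s]\le1+\alpha^\top\ell_s\le\exp(\alpha^\top\ell_s)$, and Markov's inequality gives \eqref{eq:ix}.

\emph{The best arm.} Apply \eqref{eq:ix} with $\theta_{s,i}=\I{i=A^\star}$. On the resulting event, if $g_s\le\bar g$ for all $s<t$, then $z_t^\star\le\Ls+\rho\bar g$, and so
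\[
g_t^2\le K^2+K\Ls/\rho+K\bar g\le\bar g^2 .
\]
By induction $g_T\le\bar g$. Thus $\hL^\star\le\Ls+\rho\bar g$, and on this event the sum in \eqref{eq:ix} runs over all steps.

\emph{The interaction term.} We split the pairs $(s,t)$ with $s\in O_t$ according to which of the two is revealed first. This gives $Y\le Y_1+Y_2$, where
\[
Y_1=\sum_{t\text{ used}}\frac{x_t}{b_t}\sum_{s\in O_t:\,t\prec s}\hell_{s,A_t},\qquad
Y_2=\sum_{t\text{ used}}x_t\min\Big\{1,\frac1{b_t}\sum_{s\in O_t:\,s\prec t}\hell_{s,A_t}\Big\}.
\]
Let $P=\sum_{t\text{ admitted}}x_tn_t/b_t$, so that $P\le C$ by (P3). Both $Y_2$ and $P$ have the form required in \eqref{eq:chernoff}, and $\bar P=\sum_{t\text{ admitted}}(p_t^\top\ell_t)n_t/b_t$. Define the $\cG_s$-measurable vectors
\[
\theta_{s,i}=\I{s\text{ used}}\sum_{\substack{t\in D_s:\ t\prec s,\\ t\text{ admitted}}}\frac{x_tI_{t,i}}{b_t},\qquad
\theta'_{s,i}=\I{s\text{ used}}\sum_{t\in D_s\cap V^+_{s+d_s}}\frac{p_{t,i}\ell_{t,i}}{b_t}.
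\]
Let $s$ be used. By (P2), all the denominators equal $b_s=b_{s+d_s}$. If $t>s$ and $t\prec s$, then $t+d_t<s+d_s$. So $\theta_{s,i}\le a_{s,s+d_s}/b_s\le1$, as $s$ is not overdue. Also $\theta'_{s,i}\le1$ by (P1).

Exchanging the order of summation gives the first of the inequalities
\begin{equation}\label{eq:four}
Y_1\le\sum_s\theta_s^\top\hell_s,\qquad\bar Y_2\le\sum_s{\theta'_s}^{\top}\hell_s,\qquad\sum_s\theta_s^\top\ell_s\le P,\qquad\sum_s{\theta'_s}^{\top}\ell_s\le\bar P .
\end{equation}
For the second, drop the minimum in $Y_2$ and average over $A_t$ given $\cG_t$. Then note that if $t\in D_s$ is used and $s\prec t$, then $t$ is pending at $s+d_s$, so $t\in V^+_{s+d_s}$ by (P2). The last two inequalities hold because $\ell_{s,i}\le1$, only admitted steps $t$ occur in $\theta_s$ and $\theta_s'$, and $O_t$ contains at most $n_t$ used steps.

Taking expectations in \eqref{eq:four} gives $\EE{Y}\le\EE{P}+\EE{\bar P}\le2\EE{C}$. For the high-probability bound, apply \eqref{eq:ix} to $\theta$ and to $\theta'$, the first inequality of \eqref{eq:chernoff} to $Y_2$, and the second to $P$. When these four inequalities hold together with the one for the best arm,
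\[
Y_1\le C+\rho\bar g,\qquad Y_2\le2(\bar P+\rho\bar g)+\rho\le4C+2\rho\bar g+5\rho .
\]
Since $\bar g\ge4$, the sum is at most $5C+5\rho\bar g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:locl}]
(i) By Jensen's inequality and $\EE{z_T^\star}\le\Ls$, we have $\EE{g_T}\le K+\sqrt{K\Ls}$. Lemmas~\ref{lem:path} and~\ref{lem:conc} give
\[
R_T\le35\big(K+\sqrt{K\Ls}\big)+25\,\EE{C}.
\]
By Lemma~\ref{lem:cost} and Jensen's inequality, $\EE{C}\le3K+4\sqrt{K(\Ls+R_T)}+5\EE{\Gamma}$. The claim follows from \eqref{eq:self}.

(ii) On the event of Lemma~\ref{lem:conc}, which has probability at least $1-\delta$, Lemma~\ref{lem:path} gives
\[
X-\Ls\le41\rho\bar g+28C=82\rho K+41\sqrt{\rho K\Ls}+28C .
\]
Apply Lemma~\ref{lem:cost}, and then \eqref{eq:self} with $r=X-\Ls$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We first show that Corollary~\ref{cor:locl} is tight for constant delays, for every value of the parameters.

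\begin{theorem}\label{thm:minimax}
Let $K\ge2$, $T\ge1$ and $d\ge0$ be integers, let $0\le L\le T$, and put $N=K+d\log K$. For the delays $d_t=\min\{d,T-t\}$,
\[
\inf_{\textnormal{learners}}\ \sup_{(\ell_t):\,\Ls\le L}R_T=\Theta\Big(\min\big\{T,\ N+\sqrt{NL}\big\}\Big).
\]
The learners in the infimum may know $d$, $L$ and $T$. The upper bound is attained by \locl with $\rho=1$, which knows none of them.
\end{theorem}

\begin{proof}
The upper bound follows from $R_T\le T$ and Corollary~\ref{cor:locl} with $S=\emptyset$, since $\tau^\star\le d$. The lower bound combines three standard constructions.

First, let a uniformly random arm have loss $0$ in every step, and let the others have loss $1$. Until it plays the good arm, the learner behaves as it would if all losses were $1$. So it has played the good arm by step $t$ with probability at most $t/K$. The average regret is therefore at least $\frac12\min\{T,\lfloor K/2\rfloor\}$.

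Second, let $m=\lfloor\log_2K\rfloor$, label $2^m$ arms by the binary strings of length $m$, and draw a string $\beta$ uniformly. Unlabeled arms always have loss $1$. For $j\in[m]$, in the $j$th block of $d$ consecutive steps a labeled arm has loss $1$ if its $j$th bit differs from $\beta_j$. All other losses are $0$. No feedback from block $j$ is available during that block, so the learner's actions in it are independent of $\beta_j$. The average regret is at least $\frac12\min\{T,dm\}$.

Both constructions have $\Ls=0$, and together they give $\Omega(\min\{T,N\})$. This proves the theorem if $L<N$. If $L\ge N$, let $n=\lfloor L\rfloor\ge\max\{K,d\log K\}$. For such $n$, every learner with constant delay $d$ has regret $\Omega(\sqrt{Kn}+\sqrt{dn\log K})$ on some sequence of $n$ loss vectors in $[0,1]^K$ \citep{ACFS02,CGM19}. Extend this sequence by zero vectors. Then $\Ls\le L$, and the regret is $\Omega(\sqrt{NL})$, where $\sqrt{NL}\ge N$.
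\end{proof}

The minimax regret is thus bounded in $T$ for fixed $K$, $d$ and $L$. The regret of \ExpThree is not, and the dependence on $T$ in Theorems~\ref{thm:fixed} and~\ref{thm:adaptive} is exact.

\begin{theorem}\label{thm:logstar}
Suppose there are no delays, arm $1$ always has loss $0$, and all other arms always have loss $1$. For any $\cH_t$-measurable step sizes $\eta_t\in(0,1]$, \ExpThree satisfies
\[
R_T\ge\frac{K-1}{2}\big(\log^*T-\log^*K-2\big).
\]
\end{theorem}

\begin{proof}
Fix $i\ne1$. We always have $1/p_{t,i}\le Ke^{z_{t,i}}$, and playing arm $i$ increases $z_{t,i}$ by $1/p_{t,i}$. Define $q_0=K$ and $q_{m+1}=q_me^{q_m}$. By induction, $Ke^{z_{t,i}}\le q_m$ whenever arm $i$ has been played exactly $m$ times before step $t$. The expected number of such steps is therefore at most $q_m$. By Markov's inequality, arm $i$ is played fewer than $n$ times in total with probability at most $(q_0+\dots+q_{n-1})/T\le q_n/T$.

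Since $2y\le e^y$, we have $2q_0\le h_{\log^*K+1}$ and $2q_{m+1}\le e^{2q_m}$. Hence $2q_n\le h_{n+\log^*K+1}$. Take $n=\log^*T-\log^*K-2$, which we may assume is positive. Then $2q_n\le h_{\log^*T-1}<T$, so arm $i$ is played at least $n/2$ times in expectation. Summing over $i\ne1$ proves the claim.
\end{proof}

\section{Conclusions}

We showed that the standard guarantees for adversarial bandits with delays remain valid when the horizon and the delays are measured in loss. For \ExpThree this takes only a different step size, and the remaining dependence on the horizon is an additive iterated logarithm that tuning cannot remove. With a different regularizer and a skipping rule driven by the observed losses, the horizon disappears. The resulting bound also holds with high probability, and for constant delays it is minimax optimal up to universal constants.

Some limitations remain. Our proofs use that the losses and delays are oblivious, and the high-probability bound needs $\delta$ as an input. Also, $W$ weights each pair of overlapping steps by one loss of the learner. The finest bound of \citet{GJ20} weights a pair by a product of two losses, and that of \citet{HC22} by a loss of the comparator. Either weighting can be smaller than ours on particular sequences. We do not know whether they can be combined with skipping in a bound that is free of the horizon.

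\appendix

\section{Proof of Lemma~\ref{lem:cost}}\label{app:cost}

\begin{proof}
Fix a realization, a set $S\subset[T]$ and a number $\mu\ge1$. Let $t_0$ be the last step with $C_{t_0}\le\Lambda\mu$; it exists because $C_1=0$. Then $b_s>\mu$ for all $s>t_0$. Call $s$ \emph{light} if $s\notin S$ and $|O_s\setminus S|<\mu$. By \eqref{eq:overlap}, at most $2\mu$ light steps are pending at any given step. Every step belongs to at least one of the following groups, and $c_s\le x_s\le1$ for all $s$.

\begin{enumerate}
\item The steps with $s+d_s<t_0$ contribute $C_{t_0}\le\Lambda\mu$ to $C$.
\item The steps in $S$ contribute at most $|S|$.
\item A step outside $S$ that is not light has $c_s\le x_s|O_s\setminus S|/\mu$.
\item The light steps pending at $t_0$ contribute at most $2\mu$.
\item A light step $s>t_0$ that is overdue has $w_s\ge a_{s,s+d_s}>b_s>\mu$. So these steps contribute at most $W_{\bar S}/\mu$.
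\item Let $E$ be the set of light steps $s>t_0$ that are not overdue. Since $V_s\subset O_s$, each $s\in E$ has
\[
c_s\le\frac{x_s(\kappa+|O_s\setminus S|)}{\mu}+\frac{x_s|V_s\cap S|}{b_s}.
\]
\end{enumerate}

We charge the last term to the elements of $S$. For $r\in S$ let $E_r=\{s\in E:r\in V_s\}$. Suppose $E_r$ is not empty, and let $u$ be its largest element. Every $s\in E_r$ has $s>r$ and $b_s=b_r>\mu$. The steps $s\in E_r$ with $s+d_s<u$ have total loss at most $a_{r,u}$, and $a_{r,u}\le b_r$ because $r\in V_u$. The other steps of $E_r$ are light and pending at $u$, so there are at most $2\mu\le2b_r$ of them. Hence
\[
\sum_{s\in E}\frac{x_s|V_s\cap S|}{b_s}=\sum_{r\in S}\frac1{b_r}\sum_{s\in E_r}x_s\le3|S|.
\]
Groups 3 and 6 are disjoint, so by \eqref{eq:W} their terms $x_s|O_s\setminus S|$ sum to at most $W_{\bar S}$. Adding up the groups and using $\Lambda+2\le3\Lambda$, we get
\[
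C\le3\Lambda\mu+4|S|+\frac{\kappa X+2W_{\bar S}}{\mu}.
\]
Choose $\mu=1+\sqrt{(\kappa X+2W_{\bar S})/(3\Lambda)}$. Since $\Lambda\kappa=K$ and $\Lambda\le K$,
\[
C\le3\Lambda+4|S|+2\sqrt{3KX+6\Lambda W_{\bar S}}\le3K+4\sqrt{KX}+5\Big(|S|+\sqrt{\Lambda W_{\bar S}}\Big).
\]
Minimizing over $S$ completes the proof.
\end{proof}

\end{document}
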